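# The Oracle Complexity of Bi-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free oracle complexity of finding an $\epsilon$-partial optimum of a bi-convex function, that is, a point that cannot be improved by more than $\epsilon$ by changing one block. Block minimization finds such a point by solving $O(\Delta/\epsilon)$ convex subproblems, where $\Delta$ bounds the initial suboptimality. We prove that no randomized algorithm can reduce the total cost by more than a constant factor. The complexity is $\Theta(\epsilon^{-3})$ for Lipschitz functions with exact subgradients, $\Theta(\epsilon^{-3/2})$ for smooth functions with exact gradients, and $\Theta(\epsilon^{-3})$ for smooth functions with noisy gradients. The bounds have no logarithmic gaps and extend to every Hölder exponent and to blockwise strong convexity. The lower bound already holds when the coupling is bilinear and one block is a known quadratic. It follows that the difference-of-convex algorithm with an accelerated inner solver is optimal for its gap criterion, and that Nash regret in Lipschitz concave potential games is $\Omega(T^{2/3})$.

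## 1 Introduction

This paper asks how many oracle calls are needed for problems of the form
$$
\min_{x\in X,\ y\in Y} f(x,y), \tag{1}
$$
where $X$ and $Y$ are Euclidean balls and $f$ is convex in each block when the other is fixed. Examples in machine learning include matrix factorization, dictionary learning (Mairal et al., 2010) and self-paced learning (Kumar et al., 2010). Global minimization is intractable in general. The classical goal is a *partial optimum* (Wendell & Hurter, 1976; Gorski et al., 2007), and progress toward one is measured by
$$
\mathrm{gap}(x,y)=\max\Big\{f(x,y)-\min_{x'\in X}f(x',y),\ \ f(x,y)-\min_{y'\in Y}f(x,y')\Big\}. \tag{2}
$$
The same quantity appears in two other settings.

**DC programs.** A difference of convex (DC) functions $g-h$ is the minimum over $y$ of the bi-convex function $g(x)-\langle x,y\rangle+h^*(y)$. Alternating minimization on this function is the DC algorithm, and (2) becomes a standard measure of its convergence (Yurtsever & Sra, 2022).

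**Potential games.** Suppose two players choose $x$ and $y$ and share the payoff $-f$. Then $\mathrm{gap}(x,y)\le\epsilon$ says that $(x,y)$ is a pure $\epsilon$-Nash equilibrium.

**Table 1.** Complexity of finding an $\epsilon$-partial optimum (Theorems 1 and 2). The radius, the regularity constant and the initial suboptimality equal one. The last column assumes $\mu$-strong convexity in each block, with $\epsilon\le\mu\le c$ for an absolute constant $c$.

| $f$ | Gradients | Bi-convex | Strongly bi-convex |
|---|---|---|---|
| Lipschitz | exact | $\Theta(\epsilon^{-3})$ | $\Theta(\mu^{-1}\epsilon^{-2})$ |
| $\nu$-Hölder gradient | exact | $\Theta(\epsilon^{-\frac{3+3\nu}{1+3\nu}})$ | $\Theta(\mu^{-\frac{1+\nu}{1+3\nu}}\epsilon^{-\frac{2+2\nu}{1+3\nu}})$ |
| smooth | exact | $\Theta(\epsilon^{-3/2})$ | $\Theta(\mu^{-1/2}\epsilon^{-1})$ |
| any of these | unit variance | $\Theta(\epsilon^{-3})$ | $\Theta(\mu^{-1}\epsilon^{-2})$ |

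The usual way to attack (1) is to improve one block at a time (Xu & Yin, 2013; Bolte et al., 2014). Each useful stage lowers $f$ by about $\epsilon$, so the cost is at most $O(\Delta/\epsilon)$ times the cost of a convex solve. The same count gives the $\epsilon^{-3}$ upper bound of Song et al. (2022) for Markov potential games. This count starts every subproblem from scratch, so warm starts, momentum or simultaneous updates might be expected to improve it.

Known lower bounds leave room for such an improvement. In the normalization of Table 1, they are as follows. (i) Convex functions are bi-convex, which gives $\Omega(\epsilon^{-2})$ in the Lipschitz and noisy cases and $\Omega(\epsilon^{-1/2})$ in the smooth case (Nemirovski & Yudin, 1983). (ii) If $F$ is 1-smooth, then $F(x)+\|x-y\|^2$ is bi-convex, and its $\epsilon$-partial optima correspond to $O(\sqrt\epsilon)$-stationary points of $F$. The stationarity bounds of Carmon et al. (2020) and Arjevani et al. (2023) therefore give at best $\epsilon^{-1}$ with exact gradients and $\epsilon^{-2}$ with noise.

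Lower bounds of product form are known for stationary points of non-convex min-max problems (Li et al., 2021; Zhang et al., 2021; Pan et al., 2026; Song & Xu, 2026). Those instances are concave in the second block and use a different criterion. We are not aware of a matching lower bound for (2).

Our question is whether an algorithm can share work across the convex subproblems. In the worst case it cannot. **Our contributions** are the following.

- We prove that every randomized algorithm needs $\Omega(N_\epsilon\Delta/\epsilon)$ oracle calls, where $N_\epsilon$ is the cost of one convex subproblem (Section 4). This raises the exponents above from $2$ to $3$ in the Lipschitz and noisy cases, and from $1$ to $3/2$ in the smooth case.
- We show that a stagewise block method attains this bound up to an absolute constant (Section 3), and we derive consequences for DC programs and games (Section 5).

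The upper bound uses standard tools. The new ingredient is a hard instance that poses $\Omega(\Delta/\epsilon)$ independent convex problems, one after another, inside a single bounded domain without shrinking any of them.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $(t)_+=\max\{t,0\}$. The balls $X$ and $Y$ have radius $R$ and are centered at the origin. By $\nabla f=(\nabla_xf,\nabla_yf)$ we mean a fixed selection of partial subgradients.

**Assumption 1.** The parameters $L,\Delta>0$, $\nu\in[0,1]$ and $\mu,\sigma\ge0$ are known, and the following hold.

(i) The function $f$ is continuous on $X\times Y$ and is $\mu$-strongly convex in each block.

(ii) $\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|^\nu$ for all distinct $w,w'\in X\times Y$.

(iii) $f(0,0)-\min_{X\times Y}f\le\Delta$.

(iv) Given $w\in X\times Y$, the oracle uses fresh randomness to return unbiased estimates of $f(w)$ and $\nabla f(w)$. Their mean squared errors are at most $\sigma^2R^2$ and $\sigma^2$, respectively.

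The case $\mu=0$ is plain bi-convexity, and $\sigma=0$ is the exact first-order oracle. Condition (ii) with $\nu=1$ is smoothness. With $\nu=0$ it holds whenever $\|\nabla f\|\le L/2$.

**Definition 1.** A point of $X\times Y$ is an *$\epsilon$-partial optimum* if its gap is at most $\epsilon$. The complexity $T^*(\epsilon)$ is the least $T$ with the following property. In every dimension, some randomized algorithm makes at most $T$ oracle calls and returns an $\epsilon$-partial optimum with probability at least $2/3$, for every function and oracle satisfying Assumption 1.

Our results are stated in terms of an effective radius and the cost of a convex problem of that radius:
$$
r=\min\Big\{R,\sqrt{\epsilon/\mu}\Big\},\qquad
N_\epsilon=\Big(\frac{Lr^{1+\nu}}{\epsilon}\Big)^{\frac{2}{1+3\nu}}+\frac{\sigma^2r^2}{\epsilon^2}. \tag{3}
$$
Here $r=R$ when $\mu=0$. Throughout we assume
$$
0<\epsilon\le c\Delta,\qquad \Delta\le LR^{1+\nu},\qquad \mu\le cLR^{\nu-1}, \tag{4}
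$$
where $c\in(0,1)$ is a small absolute constant. This is the natural range. Conditions (i) and (ii) force $\mu\le LR^{\nu-1}$, and they keep $f$ within $O(LR^{1+\nu})$ of an affine function.

Replacing $f$ by $f(R\,\cdot)/(LR^{1+\nu})$ and rescaling the other parameters leaves $\Delta/\epsilon$ and $N_\epsilon$ unchanged. We therefore take $L=R=1$ in all proofs. In that normalization, (4) implies
$$
r^{1+\nu}/\epsilon\ \ge\ r^2/\epsilon\ \ge\ 1/c. \tag{5}
$$

## 3 Stagewise Block Minimization

This section gives the upper bound. Algorithm 1 solves a convex subproblem inexactly at each stage and returns the iterate of a random stage. The analysis telescopes the joint objective across stages, as in the stagewise analysis of Yan et al. (2020). Restricting each subproblem to a ball of radius $2r$ avoids a logarithmic factor when $\mu>0$.

> **Algorithm 1** Stagewise block minimization
>
> 1. **Input:** integers $K$ and $N$. Set $w_1=(0,0)$.
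> 2. **For** $k=1,\dots,K$:
>    - Choose one of the two blocks uniformly at random.
>    - Holding the other block fixed, run $N$ steps of AC-SA over the feasible points within distance $2r$ of the chosen block's current value.
>    - Let $w_{k+1}$ be the resulting pair.
> 3. **Output:** $w_\tau$, with $\tau$ uniform on $\{1,\dots,K\}$.

AC-SA is the accelerated stochastic approximation method. We use its published guarantee.

**Proposition 1** (Lan, 2012; Ghadimi & Lan, 2012). *Let $\phi$ be convex on a compact convex set $\Omega$ of diameter at most $D$. Suppose that for all $a,b\in\Omega$,*
$$
\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle\le\tfrac H2\|b-a\|^2+G\|b-a\|.
$$
*Given $N$ unbiased stochastic subgradients of variance at most $\sigma^2$, AC-SA returns $\hat a\in\Omega$ with*
$$
\mathbb E\,\phi(\hat a)-\min_\Omega\phi\le C\Big(\frac{HD^2}{N^2}+\frac{(G+\sigma)D}{\sqrt N}\Big),
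$$
*where $C$ is an absolute constant.*

Let $G_x(w)$ and $G_y(w)$ be the largest decreases of $f$ obtainable from $w$ by a feasible move of length at most $2r$ in the respective block. The next lemma relates these local quantities to (2).

**Lemma 1.** *If $G_x(w)\le\epsilon$ and $G_y(w)\le\epsilon$, then $\mathrm{gap}(w)\le\epsilon$.*

Together, these two statements give the upper bound.

**Theorem 1.** *Under Assumption 1 and (4), Algorithm 1 with $K=\lceil12\Delta/\epsilon\rceil$ and a suitable $N=O(N_\epsilon)$ returns an $\epsilon$-partial optimum with probability at least $2/3$. Hence $T^*(\epsilon)=O(N_\epsilon\Delta/\epsilon)$.*

## 4 A Matching Lower Bound for Randomized Algorithms

We first describe the idea for $L=R=\Delta=1$ and $\mu=0$. We want to force the algorithm to solve $K\asymp1/\epsilon$ convex problems. If their solutions are stored side by side in the unit ball, each has norm about $\sqrt\epsilon$. Problems of that radius are too easy, and the total cost only recovers the known bounds.

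We therefore separate solving from storing. A *workspace* variable holds the current problem at constant radius. The solution of that problem pulls a *memory* variable a distance of order $\sqrt\epsilon$ in a hidden direction. The memory then falls into a well, which switches the current problem off and the next one on. The workspace is now free to be used again. The workspace and the memory form the block $x$. The block $y$ is a copy of the memory, which makes the function bi-convex.

Several components come from earlier work. The convex problems are smoothed Nemirovski functions (Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2020). Random orthonormal vectors and a smooth clipping map are used as in Carmon et al. (2020). The smooth selector and the Bernoulli noise are modeled on Arjevani et al. (2023). Placing a convex chain between consecutive links of a non-convex chain is an idea used by Li et al. (2021) and Zhang et al. (2021).

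**The construction.** We define the instance in units where each stage has size $O(1)$, and rescale at the end. Fix integers $K,q\ge1$, put $m=3600q$, and let $n>m$. For each $k\le K$, take orthonormal vectors $v_{k,0},\dots,v_{k,m}\in\mathbb R^n$, and define the unit vector
$$
\theta_k=\frac1{\sqrt m}\sum_{i=1}^m v_{k,i}.
$$
The workspace $u$, the memory $z$ and the copy $y$ lie in $(\mathbb R^n)^K$. We write $u_k$ and $z_k$ for their components in $\mathbb R^n$.

Fix a $C^\infty$ function $\kappa$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\kappa'<0$ on $(0,1)$. Let $\kappa_{[a,b]}(t)=\kappa\big(\frac{t-a}{b-a}\big)$. For a vector $a$ of any dimension, set
$$
\pi(a)=\kappa_{[2,3]}(\|a\|)\,a,\qquad \omega(a)=(\|a\|-1)_+^2 .
$$
Thus $\|\pi(a)\|\le3$. When $\|a\|\le2$, we have $\pi(a)=a$ and the Jacobian of $\pi$ at $a$ is the identity.

The progress of stage $k$, the soft count of unfinished earlier stages, and the selector of stage $k$ are
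$$
t_k=\langle\pi(z_k),\theta_k\rangle,\qquad
s_k=\sum_{j<k}\kappa_{[0.5,0.6]}(t_j),\qquad
\chi_k=\kappa_{[0,0.5]}(s_k)\,\kappa_{[0.3,0.4]}(t_k).
$$
These are functions of $z$. The workspace and the memory interact through
$$
J(u,z)=\sum_{k=1}^K\chi_k\,\big\langle\pi(u)_k,\ \pi(z_k)+40v_{k,0}\big\rangle,
$$
where $\pi(u)_k$ is the $k$-th component of the clipped vector $\pi(u)$.

The convex problems are encoded by the affine functions
$$
\rho_{k,i}(u)=\langle u_k,\ v_{k,0}-\sqrt m\,v_{k,i}\rangle-\frac{i}{20m},\qquad 1\le k\le K,\quad 1\le i\le m .
$$
Let $\rho=\max\{0,\max_{k,i}\rho_{k,i}\}$, and let $P$ be its Moreau envelope:
$$
P(u)=\min_{u'}\Big\{\rho(u')+\frac{\|u'-u\|^2}{2\lambda}\Big\},\qquad \lambda=\frac1{1000m^2}.
$$
For absolute constants $B,\Lambda,M$ chosen in Appendix B.1, define
$$
\begin{aligned}
\Phi(u,z)&=B\sum_k\kappa_{[0.1,0.8]}(t_k)-J(u,z)+\tfrac12\|u\|^2+\|z\|^2+\Lambda\,\omega(u)+\Lambda\sum_k\omega(z_k),\\
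\Psi(u,z,y)&=40P(u)+\Phi(u,z)+\tfrac M2\|z-y\|^2 .
\end{aligned}\tag{6}
$$

To add noise, take $0<\delta\le m^{-3/2}/100$ and a coin $\xi\sim\mathrm{Bernoulli}(p)$. Set
$$
E(u,z)=-40\sum_k\chi_k\,\delta\,\pi\Big(\frac{\langle\pi(u)_k,v_{k,0}\rangle}{\delta}\Big),\qquad
\widehat\Psi_\xi=\Psi+\Big(\frac\xi p-1\Big)E. \tag{7}
$$
Then $\mathbb E\,\widehat\Psi_\xi=\Psi$, and there is no noise when $p=1$.

The analysis has three steps. The first shows that the regularity of $\Psi$ does not deteriorate with the number of stages.

**Lemma 2.** *There is an absolute constant $C_1\ge M\ge1$ such that the following hold.*

*(a) $\Psi$ is $\frac12$-strongly convex in $(u,z)$ for fixed $y$, and in $y$ for fixed $(u,z)$.*

*(b) $\Psi-40P$ has a $C_1$-Lipschitz gradient. For every $\nu\in[0,1]$,*
$$\|\nabla P(u)-\nabla P(u')\|\le1000\,m^{(1+3\nu)/2}\|u-u'\|^\nu.$$

*(c) $\Psi(0)-\inf\Psi\le BK+129$.*

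*(d) $|E|\le C_1\delta$, $\ \|\nabla_uE\|\le C_1$, and $\|\nabla_zE\|\le C_1\delta$.*

The second step shows that some block can be improved until the last stage has made progress. Let
$$\mathcal C=\{(u,z):\ \|u\|\le2,\ \|z_k\|\le2\text{ for all }k\}.$$

**Lemma 3.** *Let $\gamma=1/(3\cdot10^6C_1)$, and suppose $t_K(z)<0.2$. For every $u$ and $y$, at least one of the following holds.*

*(a) $\Psi(u,z,z)\le\Psi(u,z,y)-\gamma$.*

*(b) There is $(u',z')$ with $\Psi(u',z',y)\le\Psi(u,z,y)-\gamma$. This point either lies in $\mathcal C$ or satisfies $\|u'\|\le\|u\|$ and $\|z'\|\le\|z\|$.*

The third step limits what one query reveals. A *state* is a pair $(k,j)$ with $1\le k\le K$ and $0\le j<q$. In this state the vector $v_{l,i}$ is *known* if $l<k$, or if $l=k$ and $i<j$. A point $(u,z,y)$ is *blind* if
$$
|\langle u_l,v_{l,i}\rangle|<\delta\quad\text{and}\quad|\langle z_l,v_{l,i}\rangle|<\delta\qquad\text{for every unknown }v_{l,i}.
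$$
The *successor* of $(k,j)$ under the coin $\xi$ is $(k,0)$ if $j=\xi=0$, and $(k,j+1)$ otherwise. We identify $(k,q)$ with $(k+1,0)$. In the terminal state $(K+1,0)$ all vectors are known.

**Lemma 4.** *Fix a non-terminal state and a value of $\xi$. There is a differentiable function, determined by the vectors known in the successor state, that equals $\widehat\Psi_\xi$ on the open set of blind points. Moreover, every blind point has $t_K<0.1$.*

Rescaling $\Psi$ and drawing its vectors at random gives the main result.

**Theorem 2.** *There are absolute constants $c,c'>0$ such that, for all parameters satisfying (4),*
$$
T^*(\epsilon)\ \ge\ c'\,\frac\Delta\epsilon\left[\Big(\frac{Lr^{1+\nu}}{\epsilon}\Big)^{\frac2{1+3\nu}}+\frac{\sigma^2r^2}{\epsilon^2}\right].
$$
*Hence $T^*(\epsilon)=\Theta(N_\epsilon\Delta/\epsilon)$. The lower bound holds even for functions of the form*
$$
f(x,y)=g(x)-\beta\langle x^z,y\rangle+\frac\beta2\|y\|^2,\qquad x=(x^u,x^z), \tag{8}
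$$
*where $g$ is convex and everything other than $g$ is known to the algorithm.*

**Remark.** For $L=R=1$, the dimension of the instance is polynomial in $1/\epsilon$ and $\log(2+\sigma)$. For $\nu=0$ the instance is 2-Lipschitz, which justifies the first row of Table 1. Since Lemma 4 gives equality on an open set, the bound for $\sigma=0$ also holds for oracles that return all existing derivatives at the query point.

## 5 Applications to DC Programming and Potential Games

In this section $L=R=1$ and $\mu=0$.

Consider minimizing $F=g-h$ over $X$, with $F(0)-\min_XF\le\Delta$. The convex function $g$ satisfies the Hölder condition (ii) and is accessed through an oracle as in (iv). The convex function $h$ and a subgradient selection $\nabla h$ are given explicitly. The DC gap is
$$
\mathrm{gap}_{\rm DC}(x)=\max_{x'\in X}\big\{g(x)-g(x')-\langle\nabla h(x),x-x'\rangle\big\}.
$$
The DC algorithm with exact subproblem solutions brings this gap below $\epsilon$ in $O(\Delta/\epsilon)$ iterations (Yurtsever & Sra, 2022). We obtain the total oracle cost.

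**Corollary 1.** *Under (4), finding $x$ with $\mathrm{gap}_{\rm DC}(x)\le\epsilon$ with probability $2/3$ has complexity*
$$
\Theta\Big(\Delta\,\epsilon^{-\frac{3+3\nu}{1+3\nu}}+\Delta\sigma^2\epsilon^{-3}\Big).
$$
*The DC algorithm with AC-SA as its inner solver attains this bound. The lower bound holds even when $h$ is quadratic.*

Next suppose that two players with common payoff $-f$ play $w_1,\dots,w_T$ and observe the oracle's answer at each $w_t$. Their *Nash regret* is $\sum_t\mathrm{gap}(w_t)$. For Lipschitz payoffs, online gradient descent gives each player $O(\sqrt T)$ external regret. That rate is impossible for Nash regret, even if the players coordinate.

**Corollary 2.** *Let $\Delta=1$. Over all dimensions and instances, the worst-case expected Nash regret of every algorithm is $\Omega(T^{2/3})$ when $\nu=0$ or $\sigma=1$. It is $\Omega(T^{1/3})$ when $\nu=1$ and $\sigma=0$.*

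## 6 Conclusion

We have shown that the complexity of finding a partial optimum is the product of the number of descent stages and the cost of one convex subproblem. This holds across Hölder exponents, noise levels and strong convexity parameters, and already for a convex function minus a known quadratic.

The lower bound uses high dimension, and we have not optimized its constants. The noisy oracle has bounded variance but no uniform mean-squared smoothness, so the result does not exclude gains from variance reduction under that stronger assumption. It also leaves open the sample complexity for learners that can inspect each sampled function everywhere.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

If $r=1$, a move of length $2r$ reaches every point of the ball, and the claim is immediate.

Otherwise $r=\sqrt{\epsilon/\mu}$. Let $w=(x,y)$, let $x^*$ minimize $f(\cdot,y)$ over $X$, and put $D=\|x-x^*\|$. Strong convexity gives $f(x,y)-f(x^*,y)\ge\mu D^2/2$. If $D>2r$, then moving a distance $2r$ toward $x^*$ lowers $f$ by at least
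$$
\frac{2r}{D}\cdot\frac{\mu D^2}2=\mu rD>2\epsilon .
$$
This contradicts $G_x(w)\le\epsilon$. So $D\le2r$, and the first term of (2) equals $G_x(w)$. The same argument applies to $y$. ∎

### A.2 Proof of Theorem 1

Let $\phi$ be the objective of a subproblem. For any $\varrho>0$, convexity and Assumption 1(ii) give
$$
\begin{aligned}
\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle
&\le\langle\nabla\phi(b)-\nabla\phi(a),b-a\rangle\\
&\le\|b-a\|^{1+\nu}\le\varrho^{\nu-1}\|b-a\|^2+\varrho^\nu\|b-a\| .
\end{aligned}
$$
The last step follows by considering $\|b-a\|\ge\varrho$ and $\|b-a\|<\varrho$ separately.

Apply Proposition 1 with $D=4r$ and $\varrho=rN^{-3/2}$. The expected error is
$$O\big(r^{1+\nu}N^{-(1+3\nu)/2}+\sigma rN^{-1/2}\big),$$
which is at most $\epsilon/12$ for some $N=O(N_\epsilon)$. Since the block is chosen uniformly,
$$
\mathbb E[f(w_k)-f(w_{k+1})\mid w_k]\ \ge\ \tfrac12\big(G_x(w_k)+G_y(w_k)\big)-\epsilon/12 .
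$$
Summing over $k$ and using Assumption 1(iii), we obtain
$$
\mathbb E[G_x(w_\tau)+G_y(w_\tau)]\le\frac{2\Delta}K+\frac\epsilon6\le\frac\epsilon3 .
$$
Markov's inequality and Lemma 1 complete the proof. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 2

**The envelope.** Each $\rho_{k,i}$ is $\sqrt{2m}$-Lipschitz. Hence $\rho$ is convex and $\sqrt{2m}$-Lipschitz, and it satisfies $\rho\ge0=\rho(0)$. By the standard properties of Moreau envelopes, $P$ is convex, $\|\nabla P\|\le\sqrt{2m}$, and $\nabla P$ is $1/\lambda$-Lipschitz. The minimizer that defines $P(u)$ lies within distance $\lambda\sqrt{2m}$ of $u$, and
$$
\max\{0,\ \rho-\lambda m\}\le P\le\rho. \tag{9}
$$
The Hölder bound in (b) now follows from
$$
\min\{2\sqrt{2m},\ 1000m^2\|u-u'\|\}\le(2\sqrt{2m})^{1-\nu}\big(1000m^2\|u-u'\|\big)^\nu .
$$

**The selector.** In this paragraph, "bounded" means bounded by a constant that depends only on the fixed function $\kappa$.

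The map $\pi$ and its first two derivatives are bounded in every dimension, because its scalar factor varies only where $2\le\|a\|\le3$. So each $t_j$ has bounded first and second derivatives. Since $t_j$ depends only on $z_j$, the Hessians of $s_k$ and of $\sum_j\kappa_{[0.1,0.8]}(t_j)$ are block diagonal and bounded.

A nonnegative function $s$ on a Euclidean space with $\|\nabla^2s\|\le C$ satisfies $\|\nabla s\|^2\le2Cs$. Hence $\nabla s_k$ is bounded on the closed set
$$
Z_k=\{z:\ s_k\le0.5,\ t_k\le0.4\}.
$$
The selector $\chi_k$ vanishes outside $Z_k$. Therefore $\chi_k$ and its first two derivatives are bounded everywhere.

If $z\in Z_k$, then $s_l(z)\ge1$ for all $l>k$. The finitely many closed sets $Z_k$ are thus pairwise disjoint. Every point consequently has a neighborhood on which at most one $\chi_k$ is not identically zero. It follows that
$$
\|\nabla J\|\le C_0,\qquad\|\nabla^2J\|\le C_0
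$$
for an absolute constant $C_0$.

The same argument proves (d), because the scalar map $a\mapsto\delta\pi(a/\delta)$ has absolute value at most $3\delta$ and a bounded derivative. It also gives $|J|\le3\cdot43=129$. All other terms of $\Psi$ are nonnegative and $\Psi(0)=BK$, which proves (c).

**Choice of constants.** Let $\kappa_*=\min_{t\in[0.2,0.7]}|\kappa_{[0.1,0.8]}'(t)|>0$, and set
$$
B=\frac{2+3C_0}{0.3\,\kappa_*},\qquad S=B\sum_k\kappa_{[0.1,0.8]}(t_k)-J.
$$
Let $C_S\ge1$ be an absolute constant that bounds $\|\nabla^2S\|$, $\|\nabla_uS\|$ and every $\|\nabla_{z_k}S\|$. Set
$$
\Lambda=C_S,\qquad M=3C_S^2 .
$$
The gradient of $\omega$ is 2-Lipschitz, so the first claim of (b) holds for any $C_1\ge C_S+2\Lambda+2+2M$. We fix such a $C_1$ that is also large enough for (d).

**Convexity.** The function $\omega$ is convex, and $\nabla^2\omega(u)\succeq I$ when $\|u\|\ge2$. When $\|u\|<2$, the function $S$ is locally affine in $u$. Let $\mathbb 1$ denote the indicator of $\|u\|\ge2$.

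Consider the Hessian of $\Phi+\frac M2\|z-y\|^2$ with respect to $(u,z)$, which exists almost everywhere. Its quadratic form at a direction $(a,b)$ is at least
$$
(1+\Lambda\mathbb 1)\|a\|^2+(2+M)\|b\|^2-C_S\big(\mathbb 1\|a\|^2+2\|a\|\|b\|+\|b\|^2\big).
$$
Since $2C_S\|a\|\|b\|\le\frac12\|a\|^2+2C_S^2\|b\|^2$, this is at least $\frac12\|a\|^2+2\|b\|^2$. The gradient is Lipschitz, so this almost-everywhere bound implies $\frac12$-strong convexity. Adding $40P$ preserves it. In $y$, the function $\Psi$ is a quadratic with curvature $M$. This proves (a). ∎

### B.2 Proof of Lemma 3

For a direction $d=(d_u,d_z)$, define
$$
D(d)=40\big[P(u+d_u)-P(u)\big]+\langle\nabla\Phi(u,z),d\rangle .
$$
We first find $d$ with $\|d\|\le3$ and $D(d)\le-1/200$. Components of $d$ that are not mentioned are zero. We use repeatedly that the derivative of $\omega$ toward any point of the unit ball is nonpositive, since $\omega$ is convex and is minimized there.

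**Case 1: $(u,z)\notin\mathcal C$.** If $\|u\|>2$, take $d_u=-u/\|u\|$. The function $P$ is convex and is minimized at $0$, so $P(u+d_u)\le P(u)$. Therefore
$$
D(d)\le C_S-2\Lambda(\|u\|-1)\le-1 .
$$
Otherwise $\|z_k\|>2$ for some $k$. Moving $z_k$ in the direction $-z_k/\|z_k\|$ gives $D(d)\le-1$ in the same way.

In the remaining cases $(u,z)\in\mathcal C$. At this point all the clipping maps in $\Phi$ act as the identity and have identity Jacobian.

**Case 2: $t_k\in[0.2,0.7]$ for some $k$.** Move $z_k$ in the direction $\theta_k-z_k$. The derivative of $t_k$ is $1-t_k\ge0.3$. By convexity, the derivative of $\|z_k\|^2$ is at most $\|\theta_k\|^2-\|z_k\|^2\le1$. Hence
$$
D(d)\le-0.3B\kappa_*+3C_0+1=-1 .
$$

Now suppose that no $t_j$ lies in $[0.2,0.7]$. Let $k$ be the first index with $t_k<0.2$, which exists because $t_K<0.2$. All earlier $t_j$ exceed $0.7$. On a neighborhood of $z$ we therefore have $\chi_k=1$ and $\chi_j=0$ for $j\ne k$.

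**Case 3: $\langle u_k,\theta_k\rangle\ge1/2$.** Move $z_k$ in the direction $e=u_k/2-z_k$. Then $\|e\|\le3$ and $\langle e,\theta_k\rangle\ge0.05$. So $t_k$ increases, and the derivative of $\kappa_{[0.1,0.8]}(t_k)$ is nonpositive. The derivative of $\omega(z_k)$ is also nonpositive, because $\|u_k/2\|\le1$. The remaining terms give
$$
D(d)\le\langle2z_k-u_k,e\rangle=-2\|e\|^2\le-1/200 .
$$

**Case 4: $\langle u_k,\theta_k\rangle<1/2$.** Let $u^*$ have $k$-th component $(v_{k,0}+\theta_k)/\sqrt2$ and all other components zero. Take $d_u=u^*-u$. On the ball $\|u'\|\le2$, the function $40P(u')+\Phi(u',z)$ equals a constant plus
$$
Q(u')=40P(u')+\Lambda\omega(u')+\tfrac12\|u'\|^2-\langle u'_k,\ z_k+40v_{k,0}\rangle .
$$
In particular $\Phi(\cdot,z)$ is convex on this ball, so $D(d)\le Q(u^*)-Q(u)$.

We have $\|u^*\|=1$, and $\rho_{l,i}(u^*)=-i/(20m)<0$ for all $l$ and $i$. Thus $P(u^*)=\omega(u^*)=0$, and
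$$
Q(u^*)\le\tfrac12+2-40/\sqrt2<-25.7 .
$$
Averaging $\rho_{k,i}(u)$ over $i$ and using (9) gives
$$
P(u)\ge\langle u_k,v_{k,0}\rangle-\langle u_k,\theta_k\rangle-0.05-0.001\ge\langle u_k,v_{k,0}\rangle-0.551 .
$$
Also $\frac12\|u\|^2-\langle u_k,z_k\rangle\ge-\frac12\|z_k\|^2\ge-2$. Hence $Q(u)\ge-24.04$, and $D(d)\le-1$.

**From a direction to a decrease.** If $M\|z-y\|>1/1200$, replacing $y$ by $z$ lowers $\Psi$ by
$$\tfrac M2\|z-y\|^2>\frac1{2\cdot1200^2M}\ge\gamma,$$
which is (a).

Otherwise, for $\eta\in[0,1]$, the convexity of $P$ and Lemma 2(b) give
$$
\begin{aligned}
\Psi((u,z)+\eta d,\,y)-\Psi(u,z,y)
&\le\eta D(d)+\eta M\|z-y\|\|d\|+\tfrac{C_1}2\eta^2\|d\|^2\\
&\le-\frac\eta{400}+\frac{9C_1}2\eta^2 .
\end{aligned}
$$
At $\eta=1/(3600C_1)$ the right side equals $-\eta/800\le-\gamma$. In Case 1 the move increases neither $\|u\|$ nor $\|z\|$. In Cases 2–4, both $(u,z)$ and $(u,z)+d$ lie in the convex set $\mathcal C$. This proves (b). ∎

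### B.3 Proof of Lemma 4

Let the state be $(k,j)$. Modify the definition of $\widehat\Psi_\xi$ in three ways.

1. Replace $t_l$ by $0$ for every $l\ge k$.
2. In $\rho$, delete every piece $\rho_{l,i}$ with $l>k$, or with $l=k$ and $i>j$.
3. If $j=\xi=0$, replace $v_{k,0}$ by $0$ in $J$ and $E$.

After the first modification, $\chi_l$ vanishes identically for $l>k$, and the other selectors involve only vectors from stages before $k$. The modified function therefore uses only those vectors and $v_{k,0},\dots,v_{k,j}$. If $j=\xi=0$, it uses no vector of stage $k$. So it is determined by the vectors known in the successor state. It remains to check that no modification changes the value at a blind point.

**First modification.** The vector $\pi(z_l)$ has norm at most $3$, and it equals $z_l$ times a scalar in $[0,1]$. For $l\ge k$, at most $q$ of the vectors that form $\theta_l$ are known. Hence
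$$
|t_l|\le3\sqrt{q/m}+\sqrt m\,\delta\le0.05+0.01<0.1 .
$$
All three cutoffs applied to $t_l$ therefore equal $1$, as they do at $0$. Taking $l=K$ also proves the last claim of the lemma.

**Second modification.** Let $\|u'-u\|\le\lambda\sqrt{2m}$. Each affine piece changes by at most $2\lambda m=1/(500m)$ between $u$ and $u'$.

If $l>k$, or if $l=k$ and $j=0$, then both $v_{l,0}$ and $v_{l,i}$ are unknown, and
$$
\rho_{l,i}(u')\le2\sqrt m\,\delta+\frac1{500m}-\frac1{20m}<0 .
$$
If $i>j\ge1$, then both $v_{k,i}$ and $v_{k,j}$ are unknown, and
$$
\rho_{k,i}(u')-\rho_{k,j}(u')\le2\sqrt m\,\delta+\frac2{500m}-\frac1{20m}<0 .
$$
So deleting these pieces does not change $\rho$ on the ball of radius $\lambda\sqrt{2m}$ around $u$. Both versions of $\rho$ are convex and $\sqrt{2m}$-Lipschitz, so the minimizers defining both envelopes lie in that ball. The two envelopes agree at $u$.

**Third modification.** Here $\widehat\Psi_0=\Psi-E$. Put $a=\langle\pi(u)_k,v_{k,0}\rangle$. After the first two modifications, the terms that involve $v_{k,0}$ add up to
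$$
-40\chi_k\big(a-\delta\pi(a/\delta)\big).
$$
At a blind point $|a|<\delta$, so this expression vanishes. It also vanishes when $v_{k,0}$ is replaced by $0$. ∎

### B.4 Proof of Theorem 2

**Scaling.** Set
$$
\alpha=\frac{2\epsilon}\gamma,\qquad r_u=\frac r4,\qquad r_z=\sqrt{8C_1\alpha},
$$
$$
K=\Big\lfloor\frac{c_2\Delta}\epsilon\Big\rfloor,\qquad
q=\Big\lfloor c_3\Big(\frac{r^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}\Big\rfloor,\qquad
\delta=\min\Big\{r_z,\frac{m^{-3/2}}{100}\Big\}.
$$
The absolute constants $c_2$ and $c_3$ are fixed below and do not depend on $c$. We then take $c$ small enough that (4) and (5) give $K\ge1$, $q\ge1$ and $r_z\le r_u$. For $x=(x^u,x^z)$, define
$$
f(x,y)=\alpha\,\Psi\Big(\frac{x^u}{r_u},\frac{x^z}{r_z},\frac y{r_z}\Big).
$$
This has the form (8) with $g=f(\cdot,0)$ and $\beta=\alpha M/r_z^2$. At each call, the oracle draws a fresh coin $\xi$ and returns the value and gradient of the same rescaling of $\widehat\Psi_\xi$.

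**Verification of Assumption 1.**

(i) By Lemma 2(a), $f$ is strongly convex in each block with modulus at least $\alpha/(2r_u^2)\ge\epsilon/r^2\ge\mu$.

(ii) The rescaling of $\Psi-40P$ has a gradient with Lipschitz constant at most $\alpha C_1/r_z^2=1/8$. The set $X\times Y$ has diameter $2\sqrt2$, so on it this gradient is $\nu$-Hölder with constant at most $1/2$. If $3600c_3\le1$, the gradient of the rescaling of $40P$ has Hölder constant at most
$$
\frac{40000\,\alpha\,m^{(1+3\nu)/2}}{r_u^{1+\nu}}\ \le\ 40000\cdot16\cdot\frac2\gamma\cdot\sqrt{3600c_3}.
$$
We choose $c_3$ so that this is at most $1/2$.

(iii) By Lemma 2(c), the initial suboptimality is at most
$$\alpha(B+129)K\le2c_2(B+129)\Delta/\gamma.$$
Also $Kr_z^2\le16C_1c_2/\gamma$, because $\Delta\le1$. We choose $c_2$ so that the first quantity is at most $\Delta$ and $Kr_z^2\le1/8$.

(iv) By Lemma 2(d) and $\delta\le r_z$, the value and gradient of the rescaled $E$ are bounded in norm by $V=5\alpha C_1/r$. Define $p$ by
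$$
1/p=1+\sigma^2/V^2 .
$$
The variable $\xi/p-1$ has mean zero and variance $\sigma^2/V^2$. Both estimates are therefore unbiased, with mean squared error at most $\sigma^2$.

We also have $\|\nabla f(0)\|=40\alpha/r_u\le40\alpha/r_z=O(\sqrt\epsilon)$, which is at most $1$ for small $c$. Together with (ii), this shows that $f$ is 2-Lipschitz when $\nu=0$.

**Blind points have a large gap.** The rescaled set $\mathcal C$ lies in $X$, since $4r_u^2+4Kr_z^2\le3/4$. Shrinking $x^u$ or $x^z$ keeps a point in $X$, and $y=x^z$ lies in $Y$ whenever $x\in X$. So all the moves in Lemma 3 are feasible. By Lemmas 3 and 4, every point of $X\times Y$ that is blind for some non-terminal state has gap at least $\alpha\gamma=2\epsilon$.

**A simulated run.** Let $T<\max\{Kq,\ K/(6p)\}$, and consider an algorithm that makes $T$ queries. We condition on its internal randomness and count its output as point number $T+1$. Draw the $K$ orthonormal systems independently and uniformly at random.

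Start in state $(1,0)$ and pass to the successor after each query. This sequence of states depends only on the coins. Reaching the terminal state takes at least $Kq$ queries, and it requires at least $K$ coins equal to $1$. If $T<Kq$, it is never reached. If $T<K/(6p)$, Markov's inequality shows that it is reached with probability at most $Tp/K\le1/6$.

Condition on a coin sequence that does not reach the terminal state. In the *simulated run*, we answer each query using the modified function of Lemma 4. By induction, each point produced in this run is a function of the vectors known in the state in which it is produced.

Given those vectors, each unknown vector is uniform on the unit sphere of a subspace of dimension at least $n-m$. Every feasible point has $\|u\|\le1/r_z$ and $\|z\|\le1/r_z$. For $v$ uniform on the unit sphere of $\mathbb R^d$ and $\|a\|\le1$, we have $\Pr(|\langle a,v\rangle|\ge t)\le2e^{-dt^2/2}$ (Ball, 1997). By a union bound, the probability that one of the $T+1$ simulated points is not blind is at most
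$$
4(T+1)K(m+1)\exp\big(-(n-m)\delta^2r_z^2/2\big).
$$
This is at most $1/6$ for
$$n=m+\big\lceil2\delta^{-2}r_z^{-2}\ln\big(24(T+1)K(m+1)\big)\big\rceil.$$

**Conclusion.** If all simulated points are blind, Lemma 4 and induction show that the real run coincides with the simulated run. Its output is then blind and has gap at least $2\epsilon$. Averaged over the random instance, the algorithm therefore succeeds with probability at most $1/6+1/6=1/3$. Hence there is a fixed instance on which it succeeds with probability at most $1/3$. We conclude that
$$
T^*(\epsilon)\ \ge\ K\max\Big\{q,\ \frac1{6p}\Big\}.
$$
Finally,
$$
K\ge\frac{c_2\Delta}{2\epsilon},\qquad
q\ge\frac{c_3}2\Big(\frac{r^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}},\qquad
\frac1p\ge\Big(\frac\gamma{10C_1}\Big)^2\frac{\sigma^2r^2}{\epsilon^2}.
$$
These inequalities give the stated lower bound. The matching upper bound is Theorem 1. ∎

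## C Proofs in Section 5

### C.1 Proof of Corollary 1

For the lower bound, take the instance (8) and $h(x)=\frac\beta2\|x^z\|^2$. Then $F=g-h=\min_{y\in Y}f(\cdot,y)$, so $F(0)-\min_XF\le\Delta$. An oracle for $g$ is obtained by querying $f$ at $y=0$. At the point $(x,x^z)$, the second term of (2) is zero and the first equals $\mathrm{gap}_{\rm DC}(x)$. A point with DC gap at most $\epsilon$ thus yields an $\epsilon$-partial optimum, and Theorem 2 applies with $r=1$.

For the upper bound, start at $x_1=0$. Let $x_{k+1}$ minimize $g-\langle\nabla h(x_k),\cdot\rangle$ over $X$ with expected error at most $\epsilon/6$. As in Appendix A.2, this takes $O(N_\epsilon)$ calls. The convexity of $h$ gives
$$
\mathbb E[F(x_k)-F(x_{k+1})\mid x_k]\ge\mathrm{gap}_{\rm DC}(x_k)-\epsilon/6 .
$$
With $K=\lceil6\Delta/\epsilon\rceil$, a uniformly random iterate among $x_1,\dots,x_K$ has expected gap at most $\epsilon/3$. Markov's inequality finishes the proof. ∎

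### C.2 Proof of Corollary 2

Suppose an algorithm has expected Nash regret at most $\epsilon T/3$ on every instance. By Markov's inequality, a uniformly random $w_t$ is an $\epsilon$-partial optimum with probability at least $2/3$. So $T^*(\epsilon)\le T$.

If $\nu=0$ or $\sigma=1$, Theorem 2 gives $T^*(\epsilon)\ge c'\epsilon^{-3}$. This is a contradiction when $\epsilon$ is a small enough constant multiple of $T^{-1/3}$. If $\nu=1$ and $\sigma=0$, the theorem gives $T^*(\epsilon)\ge c'\epsilon^{-3/2}$, and we take $\epsilon$ to be a small constant multiple of $T^{-2/3}$. ∎
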